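# A Short Proof That the k-means Method Takes Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arthur and Vassilvitskii proved that the `k-means` method can require $2^{\Omega(\sqrt n)}$ iterations on $n$ points, and Vattani raised the bound to $2^{\Omega(n)}$. Both proofs follow points through a growing number of interacting clusters. We give a short proof of the $2^{\Omega(n)}$ bound that uses only *two* clusters. The data points are explicit, unweighted and integral, and the verification comes down to one inner-product identity and a table with five rows.

## 1 Introduction

The `k-means` method, which goes back to Lloyd [8], clusters $n$ points by alternating two steps: every point joins the nearest of $k$ centers, and every center moves to the mean of its points. It usually stops quickly. The main theorem of Arthur and Vassilvitskii [1, Corollary 3.2] says that in the worst case it does not, and that $2^{\Omega(\sqrt n)}$ iterations may be needed. Our purpose is to give a proof of this that can be checked by hand in a few minutes.

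**Related Work** Inaba et al. [6] bounded the number of iterations by a polynomial in $n$ when $k$ and the dimension are fixed. The first lower bounds, due to Dasgupta [3] and to Har-Peled and Sadri [5], were linear. Arthur and Vassilvitskii [1] introduced the idea of doubling the running time by detecting the end of an execution and starting it again. Their construction alternates between two gadgets and uses $\Theta(\sqrt n)$ clusters in $\Theta(\sqrt n)$ dimensions.

The simplest earlier proof that we know is Vattani's [12] (see also the survey [2]), which gives $2^{\Omega(n)}$ iterations in the plane. It uses a chain of $\Theta(n)$ gadgets, each with two centers and several points of numerically tuned weights and positions. One then verifies, stage by stage, how points pass within and between gadgets. Later, Roughgarden and Wang [10] showed that computing the outcome of `k-means` is PSPACE-complete. Manthey and van Rhijn [9] found smaller gadgets of Vattani's type for a different algorithm, the Hartigan–Wong method.

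We take the doubling strategy from [1] and the mechanism for it from symmetric threshold networks, where exponential convergence times go back to Goles and Olivos [4]. In particular, Lemma 3.3 uses one unit to detect the end of a count, one to reset it, and one to cancel the reset. This pattern comes from binary counters for Hopfield networks such as that of Šíma and Orponen [11]. The iteration that `k-means` performs on our symmetric point sets is also familiar from $L_1$ principal component analysis [7]. What we add is a counter whose weights are inner products of explicit vectors, and its exact simulation by `k-means`.

**Our Results** We construct $6j+4$ points on which `k-means` with $k=2$ needs at least $3\cdot 2^j-2$ iterations. This implies the theorem of [1], including its bound on the dimension. It matches Vattani's $2^{\Omega(n)}$, though not in the plane, where two clusters cannot give such a bound [6]. We know of no earlier superpolynomial lower bound for constant $k$.

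The proof is short because the data set is symmetric about the origin. The two centers are then always opposite, so the state of the algorithm is a single vector. Each assignment is decided by the sign of an inner product, and the cluster sizes never change. Restarting the algorithm only requires adding a fixed vector to the state.

After fixing notation in Section 2, we give the whole proof in Section 3.1, using no outside results. Sections 3.2 and 3.3 recover the two extensions in [1], to random initial centers and to constant spread. Section 4 lists open questions.

## 2 Preliminaries

As in [1], a *means configuration* $M$ is a finite set of data points in Euclidean space together with $k$ initial centers. One iteration of `k-means` has two steps.

1. Form $k$ clusters by assigning each data point to its nearest center.
2. Replace each center by the mean of its cluster.

The algorithm stops when an iteration changes nothing, and $T(M)$ denotes the number of iterations it performs. We call $M$ *non-degenerate* if the execution never meets a tie in step 1 or an empty cluster. In that case it does not matter how these events would be handled.

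We need only one geometric fact. Since $\|y+c\|^2-\|y-c\|^2=4\langle y,c\rangle$, a point $y$ is closer to $c$ than to $-c$ exactly when $\langle y,c\rangle>0$.

## 3 Lower Bounds

### 3.1 $2^{\Omega(n)}$ Construction

**Theorem 3.1.** *For every $j\ge 0$ there is a non-degenerate means configuration $M$ with two centers and $6j+4$ distinct data points in $\mathbb Z^{4j+3}$ such that $T(M)\ge 3\cdot 2^j-2$.*

Given any $n\ge4$ and $d\ge3$, take the largest $j$ with $6j+4\le n$ and $4j+3\le d$. If points are left over, put them in a distant unit ball with a third center. Each group's centers stay near that group, so the two groups never interact. This gives the following.

**Corollary 3.2.** *On $n$ data points in $\mathbb R^d$, `k-means` requires $2^{\Omega(\min(n,d))}$ iterations in the worst case. In particular, its worst-case complexity is $2^{\Omega(n)}$, and it is $2^{\Omega(\sqrt n)}$ already in dimension $\lceil\sqrt n\,\rceil$.*

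The proof of Theorem 3.1 has two steps. We first show that a simple process on sums of vectors can be slow, and then that `k-means` simulates this process.

**Definition 3.1.** *Let $x_1,\dots,x_m\in\mathbb Z^d$ be a nonempty list of vectors, not necessarily distinct, with sum $z$ and with integer thresholds $\theta_1,\dots,\theta_m$. Say that $x_i$ is* active *at a point $c$ if $\langle x_i,c\rangle\ge\theta_i$. The* orbit *of the list is the sequence*

$$c_0=0,\qquad c_{t+1}=\sum_{i\,:\,x_i\text{ is active at }c_t}x_i .$$

*The list is a* counter of length $L$ *if*

1. *every $x_i$ is active at $z$ and satisfies $\langle x_i,z\rangle>0$, and*
2. *the orbit first reaches $z$ at time $L$.*

In a counter we have $L\ge1$, and the orbit stays at $z$ after time $L$. The points $c_0,\dots,c_L$ are distinct, because a repetition would make the orbit reach $z$ earlier.

**Lemma 3.3.** *If there is a counter of length $L$ with $m$ vectors in $\mathbb Z^d$, then there is a counter of length $2L+2$ with $m+3$ vectors in $\mathbb Z^{d+1}$.*

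*Proof.* Put $W=\|z\|^2$ and $a_t=\langle z,c_t\rangle$. Each $c_t$ is a sum of some of the $x_i$, and for $t<L$ it omits at least one. Property 1 therefore gives

$$0\le a_t<W\quad\text{for }t<L,\qquad a_L=W .$$

Fix a positive integer $h$ with $h^2>4W$. Replace each $x_i$ by $(x_i,0)$, keeping its threshold, and add three vectors:

$$
\begin{aligned}
p&=(z,h) &&\text{with threshold } W,\\
q&=(-2z,h) &&\text{with threshold } 1,\\
r&=(z,h) &&\text{with threshold } 2h^2 .
\end{aligned}
$$

Here $p$ detects that the old orbit has ended, $q$ sends it back to $0$, and $r$ cancels the effect of $p$ and $q$ on the old coordinates.

The old vectors ignore the last coordinate. So at any point of the form $(c_t,\ast)$, the active old vectors sum to $(c_{t+1},0)$. At $(2z,h)$ they are all active by property 1, and they sum to $(z,0)$. Adding the active new vectors gives the new orbit.

| Current point | Inner product with $p$ and with $r$ | Inner product with $q$ | Active new vectors | Next point |
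|---|---|---|---|---|
| $(c_t,0)$, $0\le t<L$ | $a_t$ | $-2a_t$ | none | $(c_{t+1},0)$ |
| $(z,0)$ | $W$ | $-2W$ | $p$ | $(2z,h)$ |
| $(2z,h)$ | $h^2+2W$ | $h^2-4W$ | $p,q$ | $(0,2h)$ |
| $(0,2h)$ | $2h^2$ | $2h^2$ | $p,q,r$ | $(c_1,3h)$ |
| $(c_t,3h)$, $1\le t\le L$ | $3h^2+a_t$ | $3h^2-2a_t$ | $p,q,r$ | $(c_{t+1},3h)$ |

The new list has sum $(z,3h)$, and the orbit first reaches this point at time $2L+2$. The old vectors inherit property 1. The new vectors satisfy it by the last row with $t=L$. □

It remains to make `k-means` follow an orbit. Each vector will become a pair of opposite data points, which swap clusters when the vector turns on or off. One further pair stores the thresholds.

**Lemma 3.4.** *If there is a counter of length $L$ with $m$ vectors in $\mathbb Z^d$, then there is a non-degenerate means configuration $M$ with two centers and $2m+2$ distinct data points in $\mathbb Z^{d+m+1}$ such that $T(M)\ge L$.*

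*Proof.* Let $e_1,\dots,e_m$ be the standard basis of $\mathbb Z^m$, and define $v\in\mathbb Z^m$ by $v_i=4-8\theta_i$. The data points are $\pm y_0,\pm y_1,\dots,\pm y_m$, where

$$y_i=(2x_i,\,e_i,\,0)\quad\text{for }1\le i\le m,\qquad y_0=(2z,\,v,\,H),$$

and $H=\lceil 3\sum_{i\ge1}\|y_i\|\rceil$.

For $S\subseteq\{1,\dots,m\}$, write $x_S=\sum_{i\in S}x_i$, and let $\sigma_i=1$ for $i\in S$ and $\sigma_i=-1$ otherwise. The set $C_S=\{y_0,\sigma_1y_1,\dots,\sigma_my_m\}$ has sum

$$g_S=(4x_S,\;v+\sigma,\;H).$$

Suppose the centers are $\pm g_S/(m+1)$, the means of $C_S$ and $-C_S$. Then each data point is assigned according to the sign of its inner product with $g_S$. The choice of $H$ gives $\|g_S-y_0\|\le\|y_0\|/3$, so $\langle y_0,g_S\rangle>0$. For $i\ge1$,

$$\langle y_i,g_S\rangle=8\big(\langle x_i,x_S\rangle-\theta_i\big)+4+\sigma_i .$$

This is at least $3$ if $x_i$ is active at $x_S$, and at most $-3$ otherwise. So there are no ties, and the new clusters are $C_{S'}$ and $-C_{S'}$, where $S'=\{i: x_i\text{ is active at }x_S\}$. The new centers are $\pm g_{S'}/(m+1)$.

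Start with the centers given by $S_0=\emptyset$. By induction, the centers after $t$ iterations are $\pm g_{S_t}/(m+1)$ for a set $S_t$ with $x_{S_t}=c_t$. Since $c_0,\dots,c_L$ are distinct, the centers move in each of the first $L$ iterations. □

*Proof of Theorem 3.1.* The single vector $1\in\mathbb Z$ with threshold $0$ is a counter of length $1$. Applying Lemma 3.3 to it $j$ times gives a counter of length $3\cdot2^j-2$ with $3j+1$ vectors in $\mathbb Z^{j+1}$. Now apply Lemma 3.4. □

As an illustration, one doubling with $h=3$ gives the vectors $(1,0),(1,3),(-2,3),(1,3)$ with thresholds $0,1,1,18$. Their orbit is

$$(0,0)\to(1,0)\to(2,3)\to(0,6)\to(1,9).$$

In general, a doubling replaces $4W$ by $4W+36h^2<(7h)^2$, so we may take $h=7^\ell$ in the $\ell$-th doubling. All coordinates in Theorem 3.1 then have $O(j)$ bits.

### 3.2 Random Initial Centers

Arthur and Vassilvitskii also showed that the running time can be superpolynomial with high probability when the initial centers are random data points. We obtain this with two centers by adding a tiny circle of points around the origin.

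**Proposition 3.5.** *Let $j\ge0$ and let $n\ge 6j+6$ be even. There is a set of $n$ points on which `k-means`, started from a uniformly random pair of distinct data points, requires at least $3\cdot2^j-2$ iterations with probability at least $1-(12j+8)/n$.*

*Proof.* Let $X$ be the data set of Theorem 3.1. Keep the notation of Lemma 3.4 and write $g_t=g_{S_t}$. Each $g_t$ lies within $\|y_0\|/3$ of $y_0$, so $\langle g_0,g_t\rangle>0$.

Add a new dimension, with unit vector $f$. In the plane spanned by $g_0$ and $f$, choose a set $U=-U$ of $n-|X|$ unit vectors such that

1. the numbers $\langle u,g_0\rangle$ for $u\in U$ are distinct and nonzero, and
2. no point of $U$ is equidistant from two others.

Independent uniformly random antipodal pairs have these properties almost surely. The data set is $X\cup\epsilon U$ for a small $\epsilon>0$.

With probability at least $1-2|X|/n$, the initial centers are $\epsilon u$ and $\epsilon u'$ for some $u,u'\in U$. Order them so that $u-u'=\lambda g_0+\mu f$ with $\lambda>0$. We claim that for $1\le t\le L$, the two clusters after $t$ iterations are negatives of each other, and the first meets $X$ in $C_{S_t}$.

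The bisector of the initial centers passes through the origin and misses $\epsilon U$. Since $X$ is orthogonal to $f$, the bisector splits $X$ by the sign of $\langle y,g_0\rangle$. This proves the claim for $t=1$.

If the claim holds for $t$, the centers are $\pm\frac2n(g_t+w)$ with $\|w\|\le n\epsilon$. The number $\langle y,g_t\rangle$ is nonzero for $y\in X$ by the proof of Lemma 3.4. It is also nonzero for $y\in U$, where it equals $\langle y,g_0\rangle\langle g_0,g_t\rangle/\|g_0\|^2$. There are finitely many pairs $(y,t)$, so for small enough $\epsilon$, replacing $g_t$ by $g_t+w$ changes none of these signs. The claim therefore holds for $t+1$. As $S_1,\dots,S_L$ are distinct, at least $L$ iterations are needed. □

For example, $j=\lfloor\sqrt n\rfloor$ gives $2^{\Omega(\sqrt n)}$ iterations with probability $1-O(1/\sqrt n)$.

### 3.3 Constant Spread

The *spread* of a point set is its diameter divided by its smallest pairwise distance. The point-splitting argument of [1, Proposition 3.6] reduces the spread without adding clusters, so it applies here unchanged. We include it for completeness.

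**Proposition 3.6.** *For every $j\ge0$ there is a means configuration $N$ with two centers and $12j+8$ data points, of spread at most $\sqrt2$, such that $T(N)\ge3\cdot2^j-2$.*

*Proof.* Take $M$ from Theorem 3.1 and let $R$ be the diameter of its data set. Give each data point $y$ its own new dimension, with unit vector $f_y$, and replace $y$ by the two points $y\pm Rf_y$. Keep the initial centers.

Squared distances from data points to centers in the original space all increase by $R^2$. Hence both copies of $y$ join the cluster that $y$ would join, and their new coordinates cancel in its mean. The centers therefore move exactly as in $M$. All pairwise distances between the new points lie between $\sqrt2R$ and $2R$. □

## 4 Further Work

Our construction fixes the number of clusters and lets the dimension grow, while Vattani's does the reverse. By [6], one of the two must grow. It would be useful to have a proof of the planar bound that needs as little checking as Section 3.1. On the line, Arthur and Vassilvitskii conjectured that `k-means` always stops after polynomially many iterations, and as far as we know this remains open.

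## References

[1] David Arthur and Sergei Vassilvitskii. On the worst-case complexity of the k-means method. Technical report, Stanford University. See also: How slow is the k-means method? In *Proceedings of the 22nd Annual Symposium on Computational Geometry*, pages 144–153, 2006.

[2] Johannes Blömer, Christiane Lammersen, Melanie Schmidt, and Christian Sohler. Theoretical analysis of the k-means algorithm – a survey. arXiv:1602.08254, 2016.

[3] Sanjoy Dasgupta. How fast is k-means? In *COLT*, LNCS 2777, page 735, 2003.

[4] Eric Goles and Jorge Olivos. The convergence of symmetric threshold automata. *Information and Control*, 51(2):98–104, 1981.

[5] Sariel Har-Peled and Bardia Sadri. How fast is the k-means method? *Algorithmica*, 41(3):185–202, 2005.

[6] Mary Inaba, Naoki Katoh, and Hiroshi Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Proceedings of the 10th Annual Symposium on Computational Geometry*, pages 332–339, 1994.

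[7] Nojun Kwak. Principal component analysis based on L1-norm maximization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 30(9):1672–1680, 2008.

[8] Stuart P. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28(2):129–136, 1982.

[9] Bodo Manthey and Jesse van Rhijn. Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering. In *STACS*, LIPIcs 289, article 52, 2024.

[10] Tim Roughgarden and Joshua R. Wang. The complexity of the k-means method. In *ESA*, LIPIcs 57, pages 78:1–78:14, 2016.

[11] Jiří Šíma and Pekka Orponen. Exponential transients in continuous-time symmetric Hopfield nets. In *Proceedings of the 11th International Conference on Artificial Neural Networks*, LNCS 2130, 2001.

[12] Andrea Vattani. k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45(4):596–616, 2011. arXiv:0812.0382.
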